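\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\Pm}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\price}{\mathcal R_n}
\newcommand{\cvar}{\operatorname{CVaR}_\alpha}
\newcommand{\Var}{\operatorname{Var}}

\title{Certifying Low Treatment Effect Risk:\\ The Price of Doubly Valid Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change is safe to roll out only if its average effect on the worst-affected individuals is not too negative. Kallus (2022) bounds this unidentifiable quantity from both sides using the conditional average treatment effect (CATE), and his estimate of the upper bound stays valid when the CATE is learned wrongly. Safety, however, rests on the lower bounds, and there learning errors flatter the change. We ask whether the lower bounds can be made valid for every learner, and at what price. We give a correction, computed from pairs of similar individuals, that achieves this in finite samples, and we characterize the smallest possible price distribution by distribution. With no restriction on the CATE, the price is given, up to constants, by Kallus's own variance bound, evaluated at the worst additional variance that the sample cannot detect. With an $s$-smooth CATE in $d$ dimensions, it is of order $n^{-1/2}+n^{-4s/(4s+d)}$ for the variance bound and, in the worst regular case, $n^{-1/2}+n^{-4s/(5s+d)}$ for the range bounds. Thus even an analyst whose model is exactly right can need smoothness $d/3$ to certify safety at the root-$n$ rate, although certifying harm needs none.
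\end{abstract}

\section{Introduction}

An experiment is often run to show that a proposed change is safe. A positive average effect does not show this, because it can conceal large losses to a minority. Kallus \cite{kallus} measures such losses by the conditional value at risk (CVaR) of the individual treatment effect (ITE), that is, the average effect on the worst-affected fraction of the population. ITE-CVaR is not identified. He bounds it above by the CVaR of the conditional average treatment effect (CATE), and below by related functionals of the CATE when the remaining heterogeneity has limited range or variance.

His estimator of the upper bound is \emph{doubly valid}: a wrong CATE model makes it looser but does not make it false. One may therefore use any learner to demonstrate \emph{harm}. A decision to launch needs the opposite demonstration, and for this the same mechanism is a liability. A learner that overlooks a harmed group raises the estimated lower bound too.

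Can \emph{safety} be certified without trusting the learner? We seek a lower confidence bound that is valid whatever the learner returns and tight when the learner is good. We call the smallest possible slack of such a bound the \emph{price of honesty}, and we determine it.

Without restrictions on the CATE, the price has a simple description (Theorem~\ref{thm:free}). A sample of size $n$ cannot exclude additional CATE variance $v(x)$ with $n^2\sum_xP(X=x)^2v(x)^2\leq1$. The price is, up to constants and an $n^{-1/2}$ term, the amount by which Kallus's variance bound falls when the worst such $v$ is added to the postulated residual variance. Under H\"older smoothness we obtain a multiscale analogue, sharp up to a logarithm at every regular distribution and up to constants in the leading cases (Theorem~\ref{thm:smooth} and Corollary~\ref{cor:rates}). Apart from $n^{-1/2}$, the resulting orders are as follows.

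\begin{center}
\begin{tabular}{lcc}
\toprule
Limit on residual heterogeneity & $k$ equal strata, & $s$-smooth CATE on $[0,1]^d$,\\
& evenly spread CATE & worst regular case\\
\midrule
Variance & $(k/n^2)^{1/2}$ & $n^{-4s/(4s+d)}$\\
One-sided range & $(k/n^2)^{2/5}$ & $n^{-4s/(5s+d)}$\\
\bottomrule
\end{tabular}
\end{center}

The second row also applies to lower confidence bounds on CATE-CVaR itself. The rates are attained by subtracting a correction from the usual debiased bound (Algorithm~\ref{alg}). When $s>d/3$ and the learner is accurate, this correction is negligible to first order.

Earlier inference for CATE-CVaR \cite{kallus,jeong} covers from below by assuming that the learner converges quickly to the truth. The doubly valid methods of \cite{dorn,ji} use linear dual bounds. In particular, \cite{ji} handles lower bounds that range over all couplings of the potential outcomes. The lower bounds studied here are concave in the CATE, so their tangents lie on the wrong side. The closest work is that of Barber \cite{barber} and Lee and Barber \cite{leebarber}, who show that distribution-free intervals for a regression function can shrink only if the covariates have effectively $o(n^2)$ values. Their rate $(k/n^2)^{1/4}$ reappears here in the special case of a constant CATE. The exponent $4s/(4s+d)$ is familiar from quadratic functionals \cite{bickel}. To our knowledge, the distribution-wise characterizations, the exponents in the second row, and the threshold $d/3$ for this problem are new.

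\section{Problem Set Up and Definitions}

An individual has covariates $X$ in a standard Borel space and potential outcomes $Y(0),Y(1)\in[0,1]$. The ITE is $\delta=Y(1)-Y(0)$ and the CATE is $\tau(X)=\E[\delta\mid X]$. We observe $n\geq2$ independent copies of $(X,A,Y)\sim P$ from a randomized experiment, with $Y=Y(A)$ and known propensity $e(X)\in[\bar e,1-\bar e]$, $\bar e>0$. Fix $\alpha\in(0,1)$ and let $\cvar(Z)=\sup_\beta\{\beta+\alpha^{-1}\E\min(Z-\beta,0)\}$.

The bounds of \cite[\S3]{kallus} can be written in a common form:
\begin{equation}\label{eq:L}
L=L(P)=\sup_\beta\ell(\beta),\qquad
\ell(\beta)=\beta+\frac1{2\alpha}\E\big[\tau(X)-\beta-g(X,\tau(X)-\beta)\big].
\end{equation}
There are three choices of $g$.
\begin{itemize}
\item For $g(x,m)=|m|$ we get $L=\cvar(\tau(X))\geq\cvar(\delta)$. If $\tau(X)-\delta\leq b$, then also $\cvar(\delta)\geq L-b$.
\item For $g(x,m)=\max(|m|,b)$ we get $\cvar(\delta)\geq L$ whenever $|\delta-\tau(X)|\leq b$.
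\item For $g(x,m)=\sqrt{m^2+\bar\sigma^2(x)}$ we get $\cvar(\delta)\geq L$ whenever $\Var(\delta\mid X)\leq\bar\sigma^2(X)$.
\end{itemize}
We call the first two \emph{range bounds} and the third the \emph{variance bound}. The analyst fixes $b\in[0,2]$ or $\bar\sigma(\cdot)\in[0,1]$, and $\bar\sigma=0$ recovers the first choice. In each case $g$ is convex and $1$-Lipschitz in $m$, and $\ell$ is concave and attains its maximum. We often suppress the argument $x$.

We consider two models. In $\Pm_0$, the only restriction is that $X$ has a density $f\in[1/\Lambda,\Lambda]$ with respect to a known probability measure $\nu$. A platform that knows its user base may take $\Lambda=1$. In $\Pm_s$, $s>0$, we further take $\nu$ uniform on $[0,1]^d$ and require $\|\tau\|_{C^s}\leq H$. Here $C^s$ is the usual H\"older space, with $\lceil s\rceil-1$ derivatives. Neither $f$ nor the outcome regressions need be smooth.

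\begin{definition}[Honesty and its price]
Fix $\gamma\in(0,1/2)$ and a model $\Pm$. A statistic $\hat L$ is \emph{honest} if $P'(\hat L\leq L(P'))\geq1-\gamma$ for all $P'\in\Pm$. The \emph{price of honesty} at $P\in\Pm$ is
\[
\price(P)=\inf\big\{t\geq0:\ P(\hat L\geq L(P)-t)\geq1-\gamma\text{ for some honest }\hat L\big\}.
\]
\end{definition}

The statistic may be tailored to $P$. So $\price(P)$ must be paid even by an analyst who has guessed the whole distribution correctly. It is the cost of checking a model, separated from the cost of learning one.

\begin{remark}[Related ideas]
That some functionals admit only one-sided inference goes back to Donoho \cite{donoho}. Estimating a learner's squared error with a held-out $U$-statistic is the device of Robins and van der Vaart \cite{robins}. Liu, Mukherjee and Robins \cite{liu} use such statistics to falsify the coverage of debiased intervals. Our converses use Ingster's mixture method \cite{ingster}. Asking for the rate at each distribution follows instance-optimal identity testing \cite{valiant,blais,bala}. What is particular to our problem is that a CATE error matters only insofar as it moves individuals into or out of the worst-affected group.
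\end{remark}

\section{The Price of Honesty}\label{sec:price}

\subsection{Two Obstacles}

Let $\tilde\tau(x)\in[-1,1]$, $\tilde\mu(x,a)\in[0,1]$ and $\tilde\beta$ be guesses for the CATE, the outcome regression and the maximizer of $\ell$. They may be fitted on separate data, on which we condition. Put $\tilde m=\tilde\tau-\tilde\beta$ and $r=\tau-\tilde\tau$, and let $g'$ be a subgradient in $m$. Define the pseudo-outcome and the debiased score by
\begin{align*}
D&=\tilde\mu(X,1)-\tilde\mu(X,0)+\frac{A-e(X)}{e(X)(1-e(X))}(Y-\tilde\mu(X,A)),\\
\phi&=\tilde\beta+\frac1{2\alpha}\big[D-\tilde\beta-g(\tilde m)-g'(\tilde m)(D-\tilde\tau)\big].
\end{align*}
These are the scores of \cite[\S4 and App.~A]{kallus}, provided for the variance bound that $\tilde\mu(\cdot,1)-\tilde\mu(\cdot,0)=\tilde\tau$. Since $\E[D\mid X]=\tau(X)$,
\begin{equation}\label{eq:bias}
\E\phi=\ell(\tilde\beta)+\frac{\E R}{2\alpha},\qquad
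R=g(\tilde m+r)-g(\tilde m)-g'(\tilde m)r\geq0.
\end{equation}

\begin{proposition}[Errors flatter the change]\label{prop:sign}
Suppose $\tilde\beta$ solves the working first-order condition $\E g'(\tilde m)=1-2\alpha$. Then $\E\phi\geq L$. For the variance bound with $\bar\sigma>0$, the inequality is strict unless $r$ is almost surely constant.
\end{proposition}

For $g=|m|$ this is the double validity of \cite[\S4.2]{kallus}. For a lower bound it has the wrong sign. With continuous covariates and no further assumptions, changing the estimator cannot help.

\begin{proposition}[Limits on residual heterogeneity can be unusable]\label{prop:atomless}
Fix an atomless law for $X$. Suppose $\hat L\leq\cvar(\delta)$ with probability at least $1-\gamma$ in every population with this covariate law and with $\delta=\tau(X)$. Then the same holds in every population with this covariate law.
\end{proposition}

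The argument is of the kind used in \cite{barber}. To gain anything from a limit on residual heterogeneity, we must see different individuals whose CATEs are known to be similar. Repeated covariate values provide them, and so does smoothness.

\subsection{No Restrictions on the CATE}

Take $g=\sqrt{m^2+\bar\sigma^2}$, allowing $\bar\sigma=0$. For a function $v\geq0$, let $\ell_v$ and $L_v$ be \eqref{eq:L} with $\bar\sigma^2+v$ in place of $\bar\sigma^2$. Writing $p_x=P(X=x)$, define
\[
\V_n=\Big\{v:\ 0\leq v\leq1,\ \ n^2\sum_xp_x^2v(x)^2\leq1\Big\},\qquad
\Gamma_n=L-\inf_{v\in\V_n}L_v .
\]

\begin{assumption}[Noise]\label{asm:noise}
$\Var(Y\mid X,A=1)\geq\omega>0$.
\end{assumption}

\begin{theorem}[The price is undetectable variance]\label{thm:free}
In the model $\Pm_0$, every $P$ satisfies
\begin{equation}\label{eq:freeup}
\price(P)\leq C(n^{-1/2}+\Gamma_n).
\end{equation}
Moreover, under Assumption~\ref{asm:noise},
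\begin{equation}\label{eq:freelow}
n^{-1/2}+\Gamma_n\leq C\Big(\price(P)+\sup_{v\in\V_n}\E v(X)\Big).
\end{equation}
The last term can be deleted, so that $\price(P)\asymp n^{-1/2}+\Gamma_n$, if either $X$ takes at most $n$ values or
\begin{equation}\label{eq:small}
\sup\tau-\inf\tau+\frac{\|\bar\sigma\|_\infty}{2\sqrt{\alpha(1-\alpha)}}\leq\frac\omega4 .
\end{equation}
The constants depend only on $\alpha,\gamma,\bar e,\Lambda$ and, for the converse, $\omega$.
\end{theorem}

No regularity of the distribution of $\tau(X)$ is needed, and $X$ may be discrete, continuous or mixed. Condition \eqref{eq:small} says that effect heterogeneity is small relative to outcome noise. Since $L_v$ is convex in $v$, computing $\Gamma_n$ is a convex program. We solve an instance in Section~\ref{sec:example}.

\subsection{Smooth CATE}

We now work in $\Pm_s$, with any of the three choices of $g$.

\begin{assumption}[Regularity]\label{asm:reg}
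$\|\tau\|_{C^s}<H$, and for some $\beta^*$ and $M$,
\[
M^{-1}(\beta-\beta^*)^2\leq L-\ell(\beta)\leq M(\beta-\beta^*)^2\quad\text{whenever }|\beta-\beta^*|\leq1.
\]
\end{assumption}

For $g=|m|$, the display holds if $\tau(X)$ has a positive continuous density at its $\alpha$-quantile. For the variance bound, it holds whenever $\inf\bar\sigma>0$. The assumption concerns only the distribution at which we evaluate the price. Coverage is still required on all of $\Pm_s$.

Consider CATE errors of size $t\in\{4,2,1,\frac12,\dots\}$. Their effect on the bound at $x$ is measured by
\[
w_t(x)=g(m+t)+g(m-t)-2g(m),\qquad m=\tau(x)-\beta^*.
\]
Smoothness forces such an error to persist over a distance of order $t^{1/s}$. Let $h_t$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $h_t^s\leq t/(4C_*)$, where $C_*=C_*(s,d,H,\Lambda)$ is the constant in Lemma~\ref{lem:poly}. Let $\Q_t$ be the partition of $[0,1]^d$ into cubes of side $h_t$, and define
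\[
G_n(t)=\max\Big\{\sum_{Q\in\Q_t}y_Q\int_Qw_t\,dx:\ \ 0\leq y_Q\leq1,\ \ \|y\|_2\leq\frac1{nh_t^dt^2}\Big\}.
\]
One may read $y_Q$ as the probability that an error is planted in $Q$. The constraint keeps the errors undetectable.

\begin{theorem}[The price under smoothness]\label{thm:smooth}
Let $P\in\Pm_s$ satisfy Assumptions~\ref{asm:noise} and~\ref{asm:reg}. Then, with constants independent of $n$,
\[
n^{-1/2}+\sup_tG_n(t)\ \lesssim\ \price(P)\ \lesssim\ n^{-1/2}+\sum_tG_n(t).
\]
The two sides differ by a factor of at most $O(\log n)$.
\end{theorem}

\begin{corollary}[Exact rates]\label{cor:rates}
Under the same assumptions, $\price(P)\lesssim n^{-1/2}+n^{-4s/(5s+d)}$. Moreover:
\begin{enumerate}
\item[(a)] For the variance bound with $\inf\bar\sigma>0$, $\price(P)\asymp n^{-1/2}+n^{-4s/(4s+d)}$.
\item[(b)] For the range bounds, $\price(P)\asymp n^{-1/2}+n^{-4s/(5s+d)}$ if $s\leq1$. The same holds for every $s$ if $|\tau(x)-\beta^*-m_0|\lesssim\|x-x_0\|^d$ for some $x_0\in[0,1]^d$ and some kink $m_0$ of $g$.
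\item[(c)] For the range bounds, $\price(P)\asymp n^{-1/2}+n^{-4s/(4s+d+1)}$ if $s\geq1$ and $\tau$ is affine and nonconstant.
\end{enumerate}
\end{corollary}

Root-$n$ certification is therefore possible exactly when $s\geq d/4$, $s\geq d/3$ and $s\geq(d+1)/4$, respectively. Case (b) occurs for every $s\leq d$. To see this, take $g=|m|$, uniform $X$, and $\tau$ a small positive multiple of $(x_1-\alpha)\|x-x_0\|^d$, where $x_0$ is an interior point off the hyperplane $x_1=\alpha$. Then $\beta^*=0$ and $P(0<\pm\tau(X)\leq t)\asymp t$ for small $t$, which gives Assumption~\ref{asm:reg}.

\section{Inference}\label{sec:inference}

We now construct the bounds that attain these prices. By \eqref{eq:bias} and $\ell(\tilde\beta)\leq L$, it suffices to bound $\E R$ from above. We dominate it by quadratic forms in $r$, which pairs of observations estimate without bias.

\begin{definition}[Certificate]
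Given the guesses, a \emph{certificate} for $\Pm$ is a countable family of numbers $T_j\in[0,\infty]$ and $a_j\geq0$, and positive semidefinite Hilbert--Schmidt kernels $K_j$ on $L^2(\nu)$, such that every distribution in $\Pm$ satisfies
\[
\E R\leq\sum_j\min(T_j,\,a_j+\theta_j),\qquad\theta_j=\E[K_j(X_1,X_2)r(X_1)r(X_2)].
\]
\end{definition}

Let $B=2+1/\bar e$, so that $|D-\tilde\tau(X)|\leq B$, and let $\kappa_j=B^2\Lambda\|K_j\|_{\mathrm{HS}}/n$.

\begin{algo}[Honest lower confidence bound]\label{alg}
The inputs are the data, the guesses, a certificate and $\eta\in(0,\gamma)$.
\begin{enumerate}
\item From $\phi_1,\dots,\phi_n$, compute a lower confidence bound $\hat\Psi$ for $\E\phi$ with error probability at most $\gamma-\eta$, for example by Hoeffding's inequality.
\item For each $j$, compute
\[
U_j=\frac1{n(n-1)}\sum_{i\neq i'}K_j(X_i,X_{i'})(D_i-\tilde\tau(X_i))(D_{i'}-\tilde\tau(X_{i'})).
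\]
\item Set $\hat\xi=\sum_j\min(T_j,\,a_j+2U_j^+)+\frac4\eta\sum_j\kappa_j$, where $u^+=\max(u,0)$.
\item Return $\hat L=\hat\Psi-\hat\xi/(2\alpha)$.
\end{enumerate}
\end{algo}

\subsection{Validity for Every Learner}

\begin{theorem}[Finite-sample double validity]\label{thm:valid}
For any guesses and any certificate, the output of Algorithm~\ref{alg} is honest. Moreover,
\[
\E\hat\xi\leq\sum_j\min(T_j,\,a_j+2\theta_j)+\frac8\eta\sum_j\kappa_j .
\]
\end{theorem}

A certificate may overstate $\E R$ by a constant factor without affecting rates. This is why we need to know the covariate density only up to the factor $\Lambda$.

\subsection{Constructing Certificates}

\subsubsection*{Repeated covariate values}

Let $g=\sqrt{m^2+\bar\sigma^2}$ and $\tilde g=g(\tilde m)$. The Lipschitz property gives $R\leq2|r|$. The inequality $2\tilde g\,g(\tilde m+r)\leq\tilde g^2+g(\tilde m+r)^2$ gives $R\leq r^2/(2\tilde g)$ when $\tilde g>0$. Hence, for any function $z>0$,
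\begin{equation}\label{eq:parabola}
R\leq r^2/z+z\,\I[z>2\tilde g].
\end{equation}
Choose a set $I$ of atoms on which to test the guess, with $\sum_{x\in I}z(x)^{-2}<\infty$, and use $r^2\leq4$ elsewhere. This yields a one-term certificate for $\Pm_0$:
\begin{equation}\label{eq:cert0}
T=\infty,\qquad
a=\Lambda\int\Big(z\,\I[z>2\tilde g]+\frac{4\,\I[x\notin I]}z\Big)d\nu,\qquad
K(x,x')=\frac{\Lambda\,\I[x=x'\in I]}{\nu(\{x\})z(x)} .
\end{equation}
Indeed, $\theta=\Lambda\sum_{x\in I}p_xf(x)r(x)^2/z(x)\geq\sum_{x\in I}p_xr(x)^2/z(x)$. Since $\max(|m|,b)$ is the average of $|m-b|$ and $|m+b|$, the same certificate serves the two-sided range bound with $\tilde g$ replaced by $\big||\tilde m|-b\big|$.

\subsubsection*{Smooth CATE}

Require $\|\tilde\tau\|_{C^s}\leq H$. Any estimate can be replaced by a sup-norm-nearest function that satisfies our constraints, which at most doubles its error. Define $\tilde w_t$ and $\tilde G_n(t)$ as before, with $\tilde m$ in place of $m$, and let $W_{t,Q}=\int_Q\tilde w_t\,dx$. Lemma~\ref{lem:split} gives an explicit set $I_t\subset\Q_t$ with
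\begin{equation}\label{eq:split}
\sum_{Q\notin I_t}W_{t,Q}\leq\tilde G_n(t),\qquad
\frac1{nh_t^dt^2}\Big(\sum_{Q\in I_t}W_{t,Q}^2\Big)^{1/2}\leq\tilde G_n(t).
\end{equation}
Let $\Pi_Q$ be the $L^2(\nu)$ projection onto polynomials of degree less than $s$ restricted to $Q$. For each dyadic $t\leq2$, set
\begin{equation}\label{eq:certs}
T_t=\Lambda\sum_QW_{t,Q},\qquad
a_t=\Lambda\sum_{Q\notin I_t}W_{t,Q},\qquad
K_t=\frac{16\Lambda C_*^2}{t^2h_t^d}\sum_{Q\in I_t}W_{t,Q}\Pi_Q .
\end{equation}

\subsection{Imperfect Learners}

The construction \eqref{eq:certs} adapts to the learner's accuracy, which need not be known.

\begin{theorem}\label{thm:learner}
For any such guesses, \eqref{eq:certs} is a certificate for $\Pm_s$. Suppose further that $P$ satisfies Assumption~\ref{asm:reg} and that $\|\tilde\tau-\tau\|_\infty+|\tilde\beta-\beta^*|\leq\varepsilon\leq1/2$. Then
\[
|L-\E\phi|\lesssim\varepsilon^2,\qquad
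\E\hat\xi\lesssim\frac1\eta\Big(\sum_tG_n(t)+\varepsilon^2\log\frac1\varepsilon\Big),
\]
where the last term is zero if $\varepsilon=0$.
\end{theorem}

\begin{remark}[When honesty is free]
The proof of Corollary~\ref{cor:rates} shows that $\sum_tG_n(t)=o(n^{-1/2})$ when $s>d/3$, or when $s>d/4$ in case (a). Suppose also that $\varepsilon^2\log(1/\varepsilon)=o(n^{-1/2})$, which is the $n^{-1/4}$ condition of \cite{kallus} up to a logarithm. Letting $\eta\to0$ slowly then gives $\hat L=\hat\Psi-o_p(n^{-1/2})$. If the learner turns out to be worse than hoped, $\hat L$ still covers.
\end{remark}

\section{A Worked Example}\label{sec:example}

Let $X$ be uniform on $k$ strata, where $\sqrt n\leq k\leq n^2$, with CATEs evenly spaced on $[-\tau_0,\tau_0]$. Take $\alpha=1/2$ and constant $\bar\sigma$, and suppose that Assumption~\ref{asm:noise} and \eqref{eq:small} hold. By convexity the worst $v$ may be taken symmetric, and then $\beta=0$ is optimal. Thus
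\[
\Gamma_n=\max\Big\{\E\big[\sqrt{\tau^2+\bar\sigma^2+v}-\sqrt{\tau^2+\bar\sigma^2}\big]:\ 0\leq v\leq1,\ \E v^2\leq k/n^2\Big\}.
\]

If $\bar\sigma>0$, the integrand is of order $v$, so $\Gamma_n\asymp(k/n^2)^{1/2}$. If $\bar\sigma=\tau_0=0$, it equals $\sqrt v$, so $\Gamma_n=(k/n^2)^{1/4}$.

If $\bar\sigma=0<\tau_0$, put $t=(k/n^2)^{1/5}\geq1/k$. Taking $v$ to be a small multiple of $t^2\,\I[|\tau|\leq t]$ gives $\Gamma_n\gtrsim t^2$. Conversely, the integrand is at most $t\,\I[|\tau|\leq t]+v/\max(|\tau|,t)$, whose mean is $O(t^2+t^{5/2}t^{-1/2})$ by Cauchy--Schwarz. So $\Gamma_n\asymp(k/n^2)^{2/5}$.

In all three cases a correct model can be certified with vanishing slack when $k=o(n^2)$, even if most strata are never observed. With evenly spread effects, the root-$n$ rate survives up to $k\asymp n$ for the variance bound, but only up to $k\asymp n^{3/4}$ for the one-sided range bound.

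\section{Concluding Remarks}

To certify harm it is enough to exhibit one harmed group. To certify safety one must exclude every group the learner may have missed. Comparing the residuals of similar individuals accomplishes this, and we have determined how well it can be done.

Several limitations remain. We assume a known propensity, a fixed $\bar\sigma$ and a held-out sample, and we have not optimized constants. Theorem~\ref{thm:smooth} leaves a logarithmic gap outside the cases of Corollary~\ref{cor:rates}. Finally, apart from Proposition~\ref{prop:atomless}, our converses take the bound $L$ as the estimand, as \cite{kallus} does. Bounds that use more of the outcome distributions than the CATE may have a different price.

\appendix

\section{Proofs for Section~\ref{sec:price}}

The upper bounds below use Theorems~\ref{thm:valid} and~\ref{thm:learner} and Lemma~\ref{lem:split}, which are proved independently in Appendix~\ref{apx:inf}.

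\subsection{Preliminary lemma}

Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under the law of $X$.

\begin{lemma}\label{lem:hidden}
Let $P$ satisfy Assumption~\ref{asm:noise}, with $\|\tau\|_{C^s}<H$ if the model is $\Pm_s$. There are $c,C>0$, depending only on $\alpha,\gamma,\omega$ and (in $\Pm_s$) $H-\|\tau\|_{C^s}$, such that the following hold.
\begin{enumerate}
\item[(i)] $\price(P)\geq cn^{-1/2}$.
\item[(ii)] Let $\Delta=\sum_Q\Delta_Q$, where the $\Delta_Q$ are independent random functions, supported on countably many disjoint sets $Q$, with mean zero at each point. Suppose that
\[
|\Delta|\leq\omega,\qquad n\|\Delta_Q\|_2^2\leq1,\qquad\sum_Q\big(n\E\|\Delta_Q\|_2^2\big)^2\leq c,
\]
and in $\Pm_s$ also that $\|\tau+\Delta\|_{C^s}\leq H$. Let $\ell^\Delta$ be $\ell$ with $\tau+\Delta$ in place of $\tau$, and let $\bar\ell=\E\ell^\Delta$. Then $\price(P)\geq L-\sup\bar\ell-Cn^{-1/2}$.
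\end{enumerate}
\end{lemma}

\begin{proof}
Put $\iota=(1-2\gamma)/3$ and $V(X)=\Var(Y\mid X,A=1)$. Define $P_\Delta$ by
\[
\frac{dP_\Delta}{dP}=1+\frac{A\,\Delta(X)\,(Y-\E[Y\mid X,A=1])}{V(X)}\geq0 .
\]
This preserves the law of $(X,A)$ and changes the CATE to $\tau+\Delta$, so $P_\Delta$ is in the model.

We prove (ii) first. Let $\Delta'$ be an independent copy of $\Delta$, and put $Z_Q=n\int e\Delta_Q\Delta'_QV^{-1}dP_X$. The $Z_Q$ are independent and centered, with $|Z_Q|\leq1/\omega$ and $\E Z_Q^2\leq(n\E\|\Delta_Q\|_2^2)^2/\omega^2$. Hence
\[
1+\chi^2(\E P_\Delta^n,P^n)=\E\Big(1+\frac1n\sum_QZ_Q\Big)^n\leq\prod_Q\E\exp(Z_Q)\leq\exp\Big(C_\omega\sum_Q\E Z_Q^2\Big).
\]
For small $c$, the total variation distance between $\E P^n_\Delta$ and $P^n$ is therefore at most $\iota$.

Next we control the fluctuation of $\ell^\Delta$. The function $(m-g(m))/2$ is concave, with slope $1$ at $-\infty$ and slope $0$ at $+\infty$. So the contribution of $Q\cap\{\Delta>0\}$ to $\alpha(\ell^\Delta-\ell)(\beta)$ equals $\|\Delta_Q^+\|_1F_Q(\beta)$ for some distribution function $F_Q$. Given $\Delta$, draw independent $S_Q\sim F_Q$ and independent uniform signs $\epsilon_Q$. By Jensen's inequality, and then Doob's $L^2$ inequality with the terms ordered by $S_Q$,
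\[
\E_\epsilon\sup_\beta\Big|\sum_Q\epsilon_Q\|\Delta_Q^+\|_1F_Q(\beta)\Big|
\leq\E_{\epsilon,S}\sup_\beta\Big|\sum_Q\epsilon_Q\|\Delta_Q^+\|_1\I[S_Q\leq\beta]\Big|
\leq2\Big(\sum_Q\|\Delta_Q\|_1^2\Big)^{1/2}.
\]
This is at most $2n^{-1/2}$, because $\|\Delta_Q\|_1^2\leq P(X\in Q)/n$. The negative parts obey the same bound. Symmetrization gives $\E\sup_\beta|\ell^\Delta-\bar\ell|\leq8/(\alpha\sqrt n)$. Thus $L(P_\Delta)\leq\sup\bar\ell+Cn^{-1/2}$ with probability at least $1-\iota$.

Consequently every honest $\hat L$ satisfies
\[
P\big(\hat L\leq\sup\bar\ell+Cn^{-1/2}\big)\geq1-\gamma-2\iota>\gamma .
\]
This event meets any event $\{\hat L\geq L-t\}$ of probability at least $1-\gamma$, which proves (ii).

For (i), take $\Delta\equiv-cn^{-1/2}$. Then $L(P_\Delta)=L-cn^{-1/2}$ and $1+\chi^2(P_\Delta^n,P^n)\leq\exp(c^2/\omega)$, and the last step applies again.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sign}}

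\begin{proof}
For every $\beta$, convexity gives $g(\tau-\beta)\geq g(\tilde m)+g'(\tilde m)(r+\tilde\beta-\beta)$. Substitute this into \eqref{eq:L}. The terms in $\beta$ cancel because $\E g'(\tilde m)=1-2\alpha$, leaving $\ell(\beta)\leq\E\phi$. Now take $\beta$ to be a maximizer of $\ell$. If $g$ is strictly convex, equality forces $r=\beta-\tilde\beta$ almost surely.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:atomless}}

\begin{proof}
Represent a given population as $(Y(0),Y(1))=F(X,S)$, with $S$ uniform and independent of $X$. Partition the covariate space into $N$ cells of equal probability, and draw independent uniforms $S_1,\dots,S_N$. Form a random population by assigning potential outcomes $F(x,S_j)$ to each $x$ in cell $j$. In this population $\delta$ is a function of $X$, so $\hat L$ covers its ITE-CVaR with probability at least $1-\gamma$.

For each $\beta$, the random population's value of $\E\min(\delta-\beta,0)$ is an average of $N$ independent bounded terms, and its expectation is the original value. It is $1$-Lipschitz in $\beta$, and only $\beta\in[-1,1]$ matters. So its ITE-CVaR converges in probability to the original one as $N\to\infty$. Samples from the two populations can be coupled to agree unless two individuals share a cell, which has probability at most $n^2/N$. Hence, in the original population, $P(\hat L\leq\cvar(\delta)+t)\geq1-\gamma$ for every $t>0$. Let $t\downarrow0$.
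\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
For functions $z$ bounded away from $0$ and $\infty$, let
\[
F(\beta,z,v)=\beta+\frac1{2\alpha}\E\Big[\tau-\beta-\frac{(\tau-\beta)^2+\bar\sigma^2+v}{2z}-\frac z2\Big].
\]
Then $L_v=\sup_{\beta,z}F(\beta,z,v)$. In particular, $L_v$ is convex in $v$.

\emph{Upper bound.} The function $F$ is concave in $(\beta,z)$. It is affine and weakly continuous in $v$ on $\V_n$, which is convex and weakly compact in $L^2(P_X)$. Under these conditions the minimax theorem \cite{fan} gives $\sup_{\beta,z}\inf_vF=\inf_vL_v=L-\Gamma_n$. Choose $(\tilde\beta,z)$ within $n^{-1/2}$ of this supremum, and take $\tilde\tau=\tau$. Since $\tilde g^2/(2z)+z/2-\tilde g=(z-\tilde g)^2/(2z)$, we obtain
\begin{equation}\label{eq:saddle}
[L-\ell(\tilde\beta)]+\frac1{4\alpha}\E\frac{(z-\tilde g)^2}z+\frac1{4\alpha}\sup_{v\in\V_n}\E\frac vz\ \leq\ \Gamma_n+n^{-1/2}.
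\end{equation}
All three terms are nonnegative.

Apply Lemma~\ref{lem:split} over the atoms, with caps $p_x$, weights $1/z(x)$ and radius $1/n$. Off the atoms, $\V_n$ allows $v=1$. We get a set $I$ for which both $\E[\I[X\notin I]/z]$ and $n^{-1}(\sum_{x\in I}z(x)^{-2})^{1/2}$ are at most $\sup_{\V_n}\E[v/z]$. Also, $z\,\I[z>2\tilde g]\leq4(z-\tilde g)^2/z$. By \eqref{eq:saddle}, the certificate \eqref{eq:cert0} therefore has $a+\kappa\lesssim\Gamma_n+n^{-1/2}$.

Run Algorithm~\ref{alg} with $\eta=\gamma/2$ and Hoeffding's bound. The length of the range of $\phi$ is bounded in terms of $\alpha$ and $\bar e$ alone. Under $P$ we have $r=0$, so $\theta=0$ and $\E\phi=\ell(\tilde\beta)$. Theorem~\ref{thm:valid} shows that $\hat L$ is honest and that $\E(L-\hat L)^+\lesssim\Gamma_n+n^{-1/2}$. Markov's inequality gives \eqref{eq:freeup}.

\emph{Lower bound.} Choose $v_0\in\V_n$ with $L-L_{v_0}\geq\Gamma_n/2$, and put $v=\lambda v_0$ for a small constant $\lambda$. By convexity, $L-L_v\geq\lambda\Gamma_n/2$. Let $\beta_v$ maximize $\ell_v$, and write $m=\tau-\beta_v$ and $q=\sqrt{m^2+v}$. At each $x$ let
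\[
\Delta(x)=\pm q-m\quad\text{with probabilities }\tfrac12(1\pm m/q),
\]
with $\Delta(x)=0$ where $v=0$. Pointwise, $\E\Delta=0$, $\E\Delta^2=v$ and $|\Delta|\leq2q$, and $\E|\Delta|=v/q$ where $v>0$.

Where $v>0$, we have $g(m+\Delta)=\sqrt{q^2+\bar\sigma^2}$ and $\E g'(m+\Delta)=m/\sqrt{q^2+\bar\sigma^2}$. So $\bar\ell$ and $\ell_v$ have the same value and the same one-sided derivatives at $\beta_v$. As $\bar\ell$ is concave, $\sup\bar\ell=L_v$.

Now reset $\Delta$ to zero at atoms with $4np_xq^2>1$ and at points with $2q>\omega$. The integrand $(m-g(m))/(2\alpha)$ is $\alpha^{-1}$-Lipschitz, so this changes $\sup\bar\ell$ by at most
\begin{equation}\label{eq:trunc}
\frac2\alpha\sum_xp_xv(x)\sqrt{np_x}+\frac2{\alpha\omega}\E\big[v\,\I[2q>\omega]\big].
\end{equation}
By Cauchy--Schwarz, the first term is at most $2/(\alpha\sqrt n)$.

Let the sets $Q$ be the atoms, together with a partition of the remaining space into cells of probability at most $\lambda^2/n^2$. Generate $\Delta$ on each $Q$ from its own independent uniform variable, by the quantile transform. Then $|\Delta|\leq\omega$, $n\|\Delta_Q\|_2^2\leq1$ and $\sum_Q(n\E\|\Delta_Q\|_2^2)^2\leq2\lambda^2$. For small $\lambda$, Lemma~\ref{lem:hidden}(ii) gives
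\[
\price(P)\geq\lambda\Gamma_n/2-Cn^{-1/2}-C\,\E\big[v\,\I[2q>\omega]\big].
\]
Together with Lemma~\ref{lem:hidden}(i), this proves \eqref{eq:freelow}.

If $X$ takes at most $n$ values, Cauchy--Schwarz gives $\E v\leq n^{-1/2}$, which Lemma~\ref{lem:hidden}(i) absorbs.

Finally, suppose \eqref{eq:small} holds, and let $t_0=(\|\bar\sigma\|_\infty+\sqrt\lambda)/(2\sqrt{\alpha(1-\alpha)})$. If $\beta$ is farther than $t_0$ from $[\inf\tau,\sup\tau]$, then $(\tau-\beta)/\sqrt{(\tau-\beta)^2+\bar\sigma^2+v}$ has constant sign. Its absolute value is at least $(1+4\alpha(1-\alpha))^{-1/2}>|1-2\alpha|$, so $\ell_v'(\beta)\neq0$. Hence $q\leq\sup\tau-\inf\tau+t_0+\sqrt\lambda\leq\omega/2$ for small $\lambda$, and the second term of \eqref{eq:trunc} vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
We first record three facts about $w_t$. Writing $g''$ for the second derivative as a measure,
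\begin{equation}\label{eq:tent}
w_t=\int(t-|u-m|)^+\,g''(du)\leq2t .
\end{equation}
So moving $m$ by at most $\varepsilon$ while increasing $t$ by $\varepsilon$ cannot decrease $w_t$. Next, $\E w_t=2\alpha[2L-\ell(\beta^*+t)-\ell(\beta^*-t)]$, so Assumption~\ref{asm:reg} gives
\begin{equation}\label{eq:mass}
\int w_t\,dx\asymp t^2\qquad(0<t\leq4).
\end{equation}
Finally, by Cauchy--Schwarz and \eqref{eq:mass},
\begin{equation}\label{eq:Gup}
G_n(t)\lesssim\min\Big\{t^2,\ \frac{(\max_Q\int_Qw_t\,dx)^{1/2}}{nh_t^dt}\Big\}.
\end{equation}

The upper bound follows from Theorems~\ref{thm:valid} and~\ref{thm:learner} with $\varepsilon=0$, and Markov's inequality. By \eqref{eq:Gup}, the scales $t\leq n^{-1/4}$ contribute $O(n^{-1/2})$ in total. There are $O(\log n)$ other scales, which proves the last claim of the theorem.

For the lower bound, fix $t$, write $h=h_t$, and let $c_1$ be a small constant. If $nh^dt^2\geq c_1$, then \eqref{eq:tent} and \eqref{eq:Gup} give $G_n(t)\lesssim1/(n\sqrt{h^dt})\lesssim n^{-1/2}$, and Lemma~\ref{lem:hidden}(i) suffices. So assume $nh^dt^2<c_1$. Since $h\asymp t^{1/s}$, this also makes $t$ and $h$ small.

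Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]^d$ and supported in $(-\frac12,\frac12)^d$. For an integer $N\geq2$, let $\psi_Q(x)=\psi((x-x_Q)/(Nh))$, where $x_Q$ is the center of $Q$. The cubes fall into $N^d$ classes, within each of which these bumps have disjoint supports. Let $y$ attain $G_n(t)$, and keep a class that carries at least $N^{-d}G_n(t)$ of the objective. Independently for $Q$ in this class, let $\Delta_Q=\pm2t\psi_Q$ with probability $\lambda y_Q/2$ each, and $\Delta_Q=0$ otherwise.

When $Nh\leq1$, we have $\|\Delta\|_{C^s}\lesssim t(Nh)^{-s}\lesssim N^{-s}$. Choose $N$ so that this is below $H-\|\tau\|_{C^s}$. Next choose $c_1$ so that $Nh\leq1$, $2t\leq\omega$ and $n\|\Delta_Q\|_2^2\leq1$. The constraint on $y$ gives $\sum_Q(n\E\|\Delta_Q\|_2^2)^2\lesssim\lambda^2$, so Lemma~\ref{lem:hidden}(ii) applies for small $\lambda$.

By Jensen's inequality, every $x$ contributes nonnegatively to $\ell(\beta)-\bar\ell(\beta)$. If $|\beta-\beta^*|\leq t$, then \eqref{eq:tent} and $\psi_Q=1$ on $Q$ give
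\[
\ell(\beta)-\bar\ell(\beta)\geq\frac\lambda{4\alpha\Lambda}\sum_{Q\text{ in the class}}y_Q\int_Qw_t\,dx\gtrsim G_n(t).
\]
If $|\beta-\beta^*|>t$, then $L-\bar\ell(\beta)\geq L-\ell(\beta)\geq t^2/M\gtrsim G_n(t)$. Hence $L-\sup\bar\ell\gtrsim G_n(t)$, and the two parts of Lemma~\ref{lem:hidden} finish the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
For $\chi\leq d/s$, consider two conditions:
\begin{enumerate}
\item[(U)] $\max_Q\int_Qw_t\,dx\lesssim t^{2+\chi}$ for all $t$.
\item[(L)] For small $t$, the integral of $w_t$ over some $O(t^{-\chi})$ cubes of $\Q_t$ is $\gtrsim t^2$.
\end{enumerate}
Let $t_n=n^{-2s/(4s+2d-s\chi)}$. Under (U), \eqref{eq:Gup} gives $G_n(t)\lesssim\min(t^2,t^{\chi/2-d/s}/n)$. The two terms cross at $t_n$, and their minimum decays geometrically on both sides, so $\sum_tG_n(t)\lesssim t_n^2$. Under (L), at a dyadic $t\asymp t_n$ it is feasible to take $y$ equal to a small constant on the stated cubes, so $G_n(t)\gtrsim t_n^2$.

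Since $w_t\leq2t$, (U) always holds with $\chi=d/s-1$. This gives the general upper bound.

In (a), $w_t\asymp t^2$ everywhere, so (U) and (L) hold with $\chi=d/s$.

For the range bounds, $w_t=(t-|m-b|)^++(t-|m+b|)^+$, where we set $b=0$ for $g=|m|$. Let $E_t$ be the set on which $m$ is within $t$ of a kink. It has volume $O(t)$, by \eqref{eq:mass} and $w_{2t}\geq t$ on $E_t$.

In (b) with $s\leq1$, every cube meeting $E_t$ lies in $E_{Ct}$. There are therefore $O(t/h_t^d)$ such cubes, and they carry all of $w_t$. This is (L) with $\chi=d/s-1$. In the other case of (b), suppose first that $s\leq d$. Then $w_t\geq t/2$ within distance $ct^{1/d}$ of $x_0$. Since $h_t\lesssim t^{1/d}$, this region meets $O(t/h_t^d)$ cubes, and (L) holds again. If $s>d$, the term $n^{-1/2}$ dominates.

In (c), $E_t$ lies in at most two slabs of width $O(t)$, and $t\lesssim h_t$. These slabs meet $O(h_t^{1-d})$ cubes, each in volume $O(th_t^{d-1})$. So (U) and (L) hold with $\chi=(d-1)/s$.
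\end{proof}

\section{Proofs for Section~\ref{sec:inference}}\label{apx:inf}

\subsection{Preliminary lemmas}

The first lemma is a form of the standard $\ell^1$--$\ell^2$ splitting, used for identity testing in \cite{blais}.

\begin{lemma}\label{lem:split}
Let $c_i>0$ be square-summable caps, $W_i\geq0$ weights and $\rho>0$ a radius. Suppose $G=\sup\{\sum_iy_iW_i:0\leq y_i\leq c_i,\ \|y\|_2\leq\rho\}$ is finite. Then $I=\{i:\rho^2W_i<Gc_i\}$ satisfies
\[
\sum_{i\notin I}c_iW_i\leq G,\qquad\rho\Big(\sum_{i\in I}W_i^2\Big)^{1/2}\leq G .
\]
\end{lemma}

\begin{proof}
If $G=0$, then $W=0$. Otherwise put $y_i=\min(c_i,\rho^2W_i/G)$. The vector $y/\max(1,\|y\|_2/\rho)$ is feasible, so
\[
\|y\|_2^2\leq\frac{\rho^2}G\sum_iy_iW_i\leq\max(\rho^2,\rho\|y\|_2).
\]
Thus $y$ itself is feasible, and $\sum_{i\notin I}c_iW_i+(\rho^2/G)\sum_{i\in I}W_i^2\leq G$.
\end{proof}

\begin{lemma}\label{lem:poly}
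There is $C_*=C_*(s,d,H,\Lambda)$ such that, if $\|r\|_{C^s}\leq2H$ and $1/\Lambda\leq f\leq\Lambda$, every cube $Q\subset[0,1]^d$ of side $h$ satisfies
\[
\sup_Q|r|\leq C_*\big(h^{-d/2}\|\Pi_Q(rf)\|_{L^2(\nu)}+h^s\big).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be a Taylor polynomial with $|r-\pi|\leq Ch^s$ on $Q$. In $L^2(Q)$,
\[
\Lambda^{-1}\|\pi\|^2\leq\langle\pi,\pi f\rangle=\langle\pi,\Pi_Q(rf)\rangle-\langle\pi,(r-\pi)f\rangle\leq\|\pi\|\big(\|\Pi_Q(rf)\|+C\Lambda h^{s+d/2}\big).
\]
Equivalence of norms on polynomials gives $\sup_Q|\pi|\leq Ch^{-d/2}\|\pi\|$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Fix $j$ and drop it from the notation. We have $\E U=\theta=\langle rf,K(rf)\rangle_{L^2(\nu)}\geq0$. Because $K$ is positive semidefinite, $\|K(rf)\|^2\leq\|K\|_{\mathrm{HS}}\,\theta$. The variance formula for $U$-statistics gives
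\[
\Var U\leq\frac4nB^2\Lambda\|K(rf)\|^2+\frac2{n(n-1)}B^4\Lambda^2\|K\|_{\mathrm{HS}}^2\leq4\kappa\theta+4\kappa^2 .
\]
Any random variable satisfies $\E Z^+\leq\frac12(\E Z+\sqrt{\E Z^2})$. Therefore
\[
\E(\theta-2U)^+\leq\tfrac12\big(\sqrt{\theta^2+16\kappa\theta+16\kappa^2}-\theta\big)\leq4\kappa .
\]
By Markov's inequality, $\sum_j(\theta_j-2U_j)^+\leq\frac4\eta\sum_j\kappa_j$ with probability at least $1-\eta$. Since
\[
\min(T,a+\theta)\leq\min(T,a+2U^+)+(\theta-2U)^+,
\]
on this event $\E R\leq\hat\xi$. If also $\hat\Psi\leq\E\phi$, then \eqref{eq:bias} gives $\hat L\leq\ell(\tilde\beta)\leq L$. Both events hold with probability at least $1-\gamma$.

The bound on $\E\hat\xi$ follows from Jensen's inequality and $\E U^+\leq\sqrt{\E U^2}\leq\theta+2\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learner}}

\begin{proof}
As a function of $r$, the remainder $R$ is nonnegative and convex, and its values at $r=\pm t$ sum to $\tilde w_t$. So $R\leq\tilde w_t$ wherever $|r|\leq t$. Also $R=0$ where $r=0$, and every other point has $t/2<|r|\leq t$ for some dyadic $t\leq2$. Hence
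\[
\E R\leq\Lambda\sum_{t\leq2}\sum_{Q\in\Q_t}W_{t,Q}\,\I\big[\sup\nolimits_Q|r|>t/2\big].
\]
By Lemma~\ref{lem:poly} and the choice of $h_t$, the indicator is at most $16C_*^2\|\Pi_Q(rf)\|^2/(t^2h_t^d)$. Using this for $Q\in I_t$, and the bound $1$ otherwise, shows that scale $t$ contributes at most $a_t+\theta_t$. It also contributes at most $T_t$. So \eqref{eq:certs} is a certificate.

Now assume the further conditions. We use the elementary facts \eqref{eq:tent} and \eqref{eq:mass}, which require only Assumption~\ref{asm:reg}. Since $|\tilde m-m|\leq\varepsilon$, \eqref{eq:tent} gives $\tilde w_t\leq w_{t+\varepsilon}$. Thus $\E R\leq\E\tilde w_\varepsilon\leq\E w_{2\varepsilon}\lesssim\varepsilon^2$. Also $0\leq L-\ell(\tilde\beta)\leq M\varepsilon^2$. By \eqref{eq:bias}, $|L-\E\phi|\lesssim\varepsilon^2$.

The projections $\Pi_Q$, $Q\in\Q_t$, are mutually orthogonal and have bounded rank. So \eqref{eq:split} gives $a_t+\kappa_t\lesssim\tilde G_n(t)\leq\int\tilde w_t\,dx$. We treat small and large scales separately.

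For $t<\varepsilon$, convexity of $t\mapsto\tilde w_t$ and $\tilde w_0=0$ give $\tilde w_t\leq(t/\varepsilon)\tilde w_\varepsilon$. Hence $T_t+\kappa_t\lesssim t\varepsilon$, and these scales sum to $O(\varepsilon^2)$.

For $t\geq\varepsilon$, we have $\tilde w_t\leq w_{2t}$. Given $y$ feasible for $\tilde G_n(t)$, assign to each cube of $\Q_{2t}$ the largest $y_Q$ among the cubes of $\Q_t$ that it contains. This does not increase $\|y\|_2$. Since $h_{2t}\asymp h_t$, a constant multiple of the new vector is feasible for $G_n(2t)$. Thus $a_t+\kappa_t\lesssim\tilde G_n(t)\lesssim G_n(2t)$. Moreover $\|\Pi_Q(rf)\|^2\leq\Lambda^2\varepsilon^2h_t^d$, so
\[
\theta_t\lesssim\frac{\varepsilon^2}{t^2}\int w_{2t}\,dx\lesssim\varepsilon^2 .
\]
If $\varepsilon>0$, there are $O(\log(1/\varepsilon))$ such scales. If $\varepsilon=0$, every $\theta_t$ vanishes. Substituting these bounds into Theorem~\ref{thm:valid} completes the proof.
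\end{proof}

\end{document}
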